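# Optimal initial control of non-self-adjoint parabolic equations – sharp complexity via the corona problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of computing the optimal initial datum that steers a linear autonomous parabolic system to within a distance $\varepsilon$ of a target. The generator $A$ need not be self-adjoint. We assume that the numerical range of $-A$ lies in a given convex region, such as a half-strip, a parabola or a sector, and we show that the worst-case cost over this class is governed by the constant of a corona problem on the region. A preconditioner from the holomorphic functional calculus attains this cost. A matching lower bound holds for all deterministic black-box algorithms, already without a tracking term. For a given Lagrange multiplier the bounds agree up to constants. For the constrained problem, with targets that can be approached within $\varepsilon/2$ at bounded cost, they agree up to logarithmic factors. A sector of half-angle $\theta$ requires $\varepsilon^{-c(\theta)+o(1)}$ solves, with an explicit $c(\theta)\in(0,1)$. The parabola associated with convection–diffusion requires a number that is subpolynomial in $1/\varepsilon$ but not polylogarithmic. The same constant determines, up to logarithms, the sensitivity to perturbations of the generator, for a fixed multiplier and no tracking term.

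## 1. Introduction

This paper concerns a parabolic system $y'=Ay$ in a Hilbert space, controlled through its initial value. One minimises a quadratic cost among the initial data whose state at time $T$ lies within $\varepsilon$ of a target. Without a tracking term, this is Tikhonov regularisation of the backward equation with the discrepancy principle. We ask how many solves of the underlying equation are needed to find the minimiser.

For self-adjoint $A$, the optimal control is given by functions of $A$ and one scalar multiplier $\mu$. Lazar, Molinari and Peypouquet [13] obtained this through eigenfunction expansions. Grubišić, Lazar, Nakić and Tautenhahn [10] turned it into a method based on rational approximation, with estimates independent of the discretisation, and studied its sensitivity. Self-adjointness excludes transport, which is present in most source identification problems. In general one has to invert an operator of the form $\alpha+\mu S_T^*S_T$, where $S_t=e^{tA}$, and this is not a function of $A$. Its condition number can be of order $\varepsilon^{-2}$, so the standard bound for conjugate gradients (CG) is of order $\varepsilon^{-1}$.

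Several preconditioners are available for such problems. They use coarse grids [7], low rank approximation [8], or local approximation of the kernel [2, 3]. The first two need a space containing all modes informed by the data, and its dimension grows with the domain and with $1/\varepsilon$. The last relies on spatial structure of the kernel. The time-parallel preconditioners of [4] apply to advection–diffusion, but are analysed in the self-adjoint case. On the side of lower bounds, general linear systems of condition number $\kappa$ require order $\kappa\log(1/\delta)$ matrix-vector products for accuracy $\delta$, see [6, 14]. That result does not cover algorithms which may also evaluate resolvents and other functions of $A$. We are not aware of earlier lower bounds for such algorithms in the present problem.

We determine the cost when the numerical range of $-A$ lies in a region $\Omega$ of the form (2.1) below. Let $L=\frac12\log(\mu/\alpha)$, which plays the role of $\log(1/\varepsilon)$. The worst-case number of evaluations per digit of accuracy has the order of a corona constant $\mathfrak C(L)$, and we compute this order for every such region. The main cases are as follows, with $\mathsf G$ denoting Catalan's constant.

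| Region $\Omega$ | Typical generator | Order of $\mathfrak C(L)$ |
|---|---|---|
| half-strip | self-adjoint plus bounded | $1$ |
| parabola $y^2<b^2x$ | convection–diffusion | $L^{-1/4}\exp\big(\frac{8\mathsf G}{\pi^2}b\sqrt{TL}\big)$ |
| sector of half-angle $\theta<\pi/2$ | coercive form | $L^{-1/2}e^{c(\theta)L}$, $\ 0<c(\theta)<1$ |

Thus the CG bound improves by a power of $\varepsilon$ on every sector. On the other hand, a number of evaluations independent of $\mu$, as in the formula of [10], is possible exactly when $\Omega$ has bounded width. These are worst-case statements, uniform in the dimension of the state space. For one fixed operator with compact resolvent, superlinear convergence of CG may give more.

Our preconditioner comes from a spectral factorisation on $\partial\Omega$. It is related in spirit to the matching strategy of [15], and $1/\mathfrak C$ is the analogue on $\Omega$ of the robustness margin of Glover and McFarlane [9]. The upper bound uses the Crouzeix–Palencia theorem [5]. The lower bound combines the Toeplitz corona theorem [1], the geometry of two subspaces [11], and the resisting oracle of Nemirovsky and Yudin [14]. Its main ingredient is a family of generators on which every function of $A$ is affine in a parameter, while the optimal control has a pole at distance about $1/\mathfrak C$ from the real parameter axis.

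Section 2 contains the setting and the complexity theorems. The corona constant is evaluated in Section 3. Section 4 gives a rational preconditioner and the sensitivity analysis. Section 5 treats sectors and convection–diffusion, including a differential operator that nearly attains the lower bound.

## 2. Setting of the problem and characterisation of its complexity

Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and positive on $(0,\infty)$, and set
$$\Omega=\{x+iy:\ x>0,\ |y|<\omega(x)\}.\tag{2.1}$$
This region is convex and invariant under translations to the right. It has $0$ on its boundary, and $|z|\le C(1+\operatorname{Re}z)$ on it. We fix $T>0$. The positive constants $c,C$, and those implied by $\asymp$, depend only on $\Omega$ and $T$.

Let $\mathcal G(\Omega)$ be the class of generators $A$ of $C_0$-semigroups $(S_t)$ on complex Hilbert spaces such that the numerical range of $-A$ lies in $\overline\Omega$. These semigroups are analytic and contractive. Conforming Galerkin discretisations stay in the class.

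Let $\mathcal A$ be the algebra of functions holomorphic in $\Omega$ and continuous on $\overline\Omega\cup\{\infty\}$. The matrix-valued form of the theorem in [5] gives
$$\|\phi(-A)\|\le(1+\sqrt2)\sup_{z\in\Omega}\|\phi(z)\|\tag{2.2}$$
for $A\in\mathcal G(\Omega)$ and every matrix $\phi$ with entries in $\mathcal A$. For unbounded $A$, first let $\phi$ be a polynomial in $1/(1+z)$. Its action on vectors $v\in\operatorname{Dom}(A)$ is reproduced by the compression of $A$ to the span of finitely many $(1-A)^{-j}v$, to which [5] applies. Such polynomials are dense in $\mathcal A$ by Mergelyan's theorem.

Given $\alpha,\varepsilon>0$, $0\le\beta\in L^\infty(0,T)$, $w\in L^2((0,T);\mathcal H)$ and $y^*\in\mathcal H$, the problem is
$$\min\{J(u):\|S_Tu-y^*\|\le\varepsilon\},\qquad J(u)=\frac\alpha2\|u\|^2+\frac12\int_0^T\beta(t)\|S_tu-w(t)\|^2dt.\tag{2.3}$$
A source term can be absorbed into $y^*$ and $w$, as in [10]. We denote the solution by $u^{\rm opt}$. For $\mu\ge0$ put
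$$\mathcal L_\mu(u)=J(u)+\frac\mu2\big(\|S_Tu-y^*\|^2-\varepsilon^2\big),\qquad H_\mu=\alpha+\int_0^T\beta(t)S_t^*S_t\,dt+\mu S_T^*S_T .$$
Let $u_\mu$ be the minimiser of $\mathcal L_\mu$, and let $\|u\|_\mu^2=\langle H_\mu u,u\rangle$. This norm measures both the control and the final state, and
$$\mathcal L_\mu(u)-\mathcal L_\mu(u_\mu)=\tfrac12\|u-u_\mu\|_\mu^2.\tag{2.4}$$
Applying $H_\mu$ takes one forward and one adjoint solve. We write $\gamma=(1+\|\beta\|_{L^1}/\alpha)^{1/2}$.

For $\mu>0$ set
$$L=\tfrac12\log(\mu/\alpha),\qquad g(z)=e^{L-Tz}.$$
Let $O$ be the outer function in $\Omega$ with $|O|^2=1+|g|^2$ on $\partial\Omega$. Thus $\log|O|$ is bounded and harmonic, and $|O|^2\ge1+|g|^2$ in $\Omega$. The *corona constant* is
$$\mathfrak C=\mathfrak C(L)=\inf\big\{\|G\|_\infty:\ G_1,G_2\in H^\infty(\Omega),\ G_1+G_2\,g=O\big\},\tag{2.5}$$
where $\|G\|_\infty=\sup_\Omega(|G_1|^2+|G_2|^2)^{1/2}$.

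A *call* returns $\phi(-A)v$ or $\phi(-A)^*v$ for a chosen $\phi\in\mathcal A$ and $v\in\mathcal H$. Applying $S_t$, a resolvent at a point outside $\overline\Omega$, or the adjoint of either is one call. A *black-box algorithm* works in a separable infinite-dimensional space $\mathcal H$. It is deterministic, knows all data except $A$, and learns about $A$ only through adaptively chosen calls. All other operations are free and exact.

We also use generalised Krylov spaces. Let $\mathcal K_0=\operatorname{span}\{y^*\}$, and let $\mathcal K_{n+1}$ be the closed span of the results of all calls with $v\in\mathcal K_n$.

**Theorem 2.1.** *Let $\mu>0$ and $k=\sqrt{\mathfrak C^2-1}$.*

*(a) There is an invertible $h\in\mathcal A$, depending only on $\Omega,T,L$, such that for every $A\in\mathcal G(\Omega)$*
$$\operatorname{cond}\big(h(-A)^*H_\mu\,h(-A)\big)\le(6\gamma\,\mathfrak C)^2 .$$
*Hence $\lceil3\gamma\,\mathfrak C\log(2/\delta)\rceil$ steps of preconditioned CG give $\|u-u_\mu\|_\mu\le\delta\|u_\mu\|_\mu$, for $0<\delta<1$.*

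*(b) Let $\beta=0$. There are $A\in\mathcal G(\Omega)$ and $y^*\ne0$ such that, for all $n$ and all $u\in\mathcal K_n$,*
$$\|u-u_\mu\|_\mu\ \ge\ \tfrac16\,e^{-(n+3)/k}\sqrt\mu\,\|y^*\|\ \ge\ \tfrac16\,e^{-(n+3)/k}\|u_\mu\|_\mu .\tag{2.6}$$
*Moreover, for every black-box algorithm making at most $n$ calls there is an instance in $\mathcal G(\Omega)$ on which its output satisfies (2.6).*

For $\beta=0$, a preconditioned CG step takes four calls. So for $\mathfrak C\ge2$ and $\delta\le10^{-3}$, the optimal number of calls is $\mathfrak C\log(1/\delta)$ up to absolute constants.

In the constrained problem the multiplier is unknown. We normalise the data by assuming that
$$J(v)\le\alpha/2\quad\text{and}\quad\|S_Tv-y^*\|\le\varepsilon/2\quad\text{for some }v\in\mathcal H.\tag{2.7}$$
The vector $v$ is not known to the algorithm. Since $S_T$ has dense range, (2.7) always holds after a common rescaling of $y^*$, $w$ and $\varepsilon$. The tolerance is then measured relative to the cost of approaching the target.

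**Theorem 2.2.** *Let $0<\varepsilon,\delta<1/2$ and $\mathfrak C_\varepsilon=\mathfrak C(\log(1/\varepsilon))$. Consider the task of finding, for $A\in\mathcal G(\Omega)$ and data satisfying (2.7), a control $u$ with*
$$\|S_Tu-y^*\|\le\varepsilon,\qquad J(u)\le J(u^{\rm opt})+\alpha\delta .$$

*(a) The task can be solved with $O\big(\gamma\,\mathfrak C_\varepsilon\log\frac1\delta\,\log\frac{\gamma}{\varepsilon\delta}\big)$ preconditioned CG steps, with an absolute implied constant.*

*(b) For $\beta=0$ and $\delta<1/1152$, every black-box algorithm solving it makes at least $\frac14(\mathfrak C_\varepsilon-2)\log\frac1{1152\,\delta}-3$ calls in the worst case.*

The proofs need three lemmas. We call $(h,G)$ a *Bézout pair* if $h,G_1,G_2\in H^\infty(\Omega)$ and $h(G_1+G_2g)=1$.

**Lemma 2.3.**

*(a) Every Bézout pair satisfies $\mathfrak C\le\|(h,hg)\|_\infty\|G\|_\infty$.*

*(b) This product can be made arbitrarily close to $\mathfrak C$ with $h,G_1,G_2\in\mathcal A$ and $\frac12\le|hO|\le2$.*

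*(c) For $a\ge0$ we have $1<\mathfrak C(L)\le\mathfrak C(L+a)\le e^a\,\mathfrak C(L)$.*

*Proof.* (a) Comparing boundary values gives $\|hO\|_\infty=\|(h,hg)\|_\infty$, and $hOG$ is admissible in (2.5).

(b) Transplant all functions to the unit disc, and write $\phi_r(\zeta)=\phi(r\zeta)$. Take $G$ nearly optimal in (2.5), and put $h=1/O_r$. Both $g$ and $\log|O|$ are continuous on the closed disc. Hence, uniformly as $r\to1$,
$$|hO|\to1,\qquad h(G_{1,r}+G_{2,r}\,g)=1+hG_{2,r}(g-g_r)\to1 .$$
Divide $G_r$ by the last function.

(c) The function $F=(1,g)/O$ is nonconstant and $|F|\le1$. Thus $|F(1)|<1$, and $\mathfrak C\ge1/|F(1)|>1$. The substitution $z\mapsto z+a/T$ turns a pair for $L+a$ into a pair for $L$ without increasing the norms. A pair $(h,G_1,G_2)$ for $L$ gives the pair $(h,G_1,e^{-a}G_2)$ for $L+a$. Now use (a) and (b). ∎

**Lemma 2.4.** *Let $\beta=0$, and let $A_s\in\mathcal G(\Omega)$, $-1\le s\le1$, act in a separable space $\mathcal X=\mathcal X_+\oplus\mathcal X_-$, with semigroups*
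$$S^{(s)}_t=\begin{pmatrix}S_t^+&sB_t\\0&S_t^-\end{pmatrix}.$$
*Assume that $B_T$ is compact and nonzero. Assume also that an antiunitary involution $\mathcal J$ interchanges $\mathcal X_+$ and $\mathcal X_-$ and satisfies $\mathcal JS_T^{(s)}\mathcal J=(S_T^{(s)})^*$. Put $g_\pm=e^LS_T^\pm$ and*
$$k=\sup_{0\ne v_\pm\in\mathcal X_\pm}\frac{e^L|\langle B_Tv_-,v_+\rangle|}{\|(v_-,g_-v_-)\|\,\|(v_+,g_+^*v_+)\|}.\tag{2.8}$$
*Then there are a probability measure $\sigma$ on $[-1,1]$ and a unit vector $y^*\in\mathcal X$ with the following property. For $A=\int^\oplus A_s\,d\sigma(s)\in\mathcal G(\Omega)$ and the constant target $y^*$, inequality (2.6) holds with this $k$ for all $n$ and $u\in\mathcal K_n$.*

*Proof.* Let $\Gamma_s\subset\mathcal X^2$ be the graph of $e^LS_T^{(s)}$, and let $\Pi_s$ be the orthogonal projection onto it. Since $\beta=0$, in each fibre we have
$$\|u\|_\mu=\sqrt\alpha\,\|(u,e^LS_T^{(s)}u)\|,\qquad (u_\mu,e^LS_T^{(s)}u_\mu)=e^L\,\Pi_s(0,y^*).\tag{2.9}$$
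This already gives the second inequality in (2.6).

*Step 1: reduction to a plane.* Let $\Gamma_\pm\subset\mathcal X_\pm^2$ be the graphs of $g_\pm$. The orthogonal complement of $\Gamma_+$ in $\mathcal X_+^2$ is $\Gamma_+^\perp=\{(-g_+^*v,v):v\in\mathcal X_+\}$. Define $K:\Gamma_-\to\Gamma_+^\perp$ by letting $K(v,g_-v)$ be the projection of $(0,e^LB_Tv)$ onto $\Gamma_+^\perp$. Then $K$ is compact, $\|K\|=k$, and
$$\Gamma_s=\Gamma_+\oplus\{sKe+e:\ e\in\Gamma_-\}.\tag{2.10}$$
Choose unit vectors with $Ke_-=ke_+$ and $K^*e_+=ke_-$. They are orthogonal, and for all $s$,
$$kse_++e_-\in\Gamma_s,\qquad e_+-kse_-\perp\Gamma_s.\tag{2.11}$$

*Step 2: choice of the target.* The antiunitary map $\mathbf J(v_1,v_2)=(-\mathcal Jv_2,\mathcal Jv_1)$ interchanges $\Gamma_s$ and $\Gamma_s^\perp$. Hence the orthonormal pair $(\mathbf Je_-,-\mathbf Je_+)$ also satisfies (2.11). The second component of $\mathbf Je_+$ has the norm of the first component of $e_+$. After changing the pair if necessary, one of $e_\pm$ therefore has a second component of norm at least $1/\sqrt2$. Let $y^*$ be that component, normalised.

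The numbers $a_\pm=\langle(0,y^*),e_\pm\rangle$ satisfy $|a_+|^2+|a_-|^2\ge\frac12$. By (2.11),
$$\langle\Pi_s(0,y^*),e_-\rangle=r(s):=\frac{a_-+ksa_+}{1+k^2s^2},\qquad\langle\Pi_s(0,y^*),e_+\rangle=ks\,r(s).\tag{2.12}$$

*Step 3: polynomial structure.* The resolvent $(1-A_s)^{-1}$ has the same triangular form as the semigroup, and products and limits preserve this form. Thus $\phi(-A_s)$ and its adjoint are affine in $s$ for every $\phi\in\mathcal A$. Consequently $\mathcal K_n$ consists of $\mathcal X$-valued polynomials of degree at most $n$. By (2.9) and (2.12), each $u\in\mathcal K_n$ satisfies
$$\|u-u_\mu\|_\mu\ge\sqrt\mu\,\|r-p\|_{L^2(\sigma)}$$
for some scalar polynomial $p$ of degree at most $n+1$.

*Step 4: choice of the measure.* The polynomial $N(s)=(1+k^2s^2)(r(s)-p(s))$ has degree at most $n+3$, and $N(\pm i/k)=a_-\pm ia_+$. Fix a sign for which this value has modulus at least $1/\sqrt2$. Set
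$$q=e^{-\operatorname{arsinh}(1/k)}\ge e^{-1/k},\qquad s(\zeta)=\tfrac12(\zeta+\zeta^{-1}),\qquad\zeta_0=\mp iq .$$
Then $s(\zeta_0)=\pm i/k$. On the unit circle, $1+k^2s(\zeta)^2=|1+q^2\zeta^2|^2/(1-q^2)^2$. Hence
$$\Xi(\zeta)=\zeta^{n+3}N(s(\zeta))\,\frac{(1-q^2)^2}{(1+q^2\zeta^2)^2}$$
is holomorphic on the closed disc and has modulus $|r-p|\circ s$ on the circle. Let $\sigma$ be the image under $s$ of the harmonic measure at $\zeta_0$. It depends on neither $n$ nor $p$, and
$$\|r-p\|_{L^2(\sigma)}\ge|\Xi(\zeta_0)|\ge\frac{q^{n+3}}{\sqrt2\,(1+q^2)^2}\ge\frac{q^{n+3}}6 .\qquad∎$$

The last lemma is the classical resisting oracle argument [14], adapted to our calls.

**Lemma 2.5.** *Let $A_0\in\mathcal G(\Omega)$ act in a separable space $\mathcal H_0$, with target $y_0$ and Krylov spaces $\mathcal K_n$. Let $\hat A=A_0\oplus(-\mathrm{Id})$ on $\mathcal H_0\oplus\ell^2$. Suppose a black-box algorithm receives a target $y^*$ with $\|y^*\|=\|y_0\|$ and makes at most $n$ calls. Then there is a unitary $\mathcal U:\mathcal H\to\mathcal H_0\oplus\ell^2$ with $\mathcal Uy^*=y_0$ such that, for $A=\mathcal U^{-1}\hat A\,\mathcal U$, the output $u$ satisfies $\mathcal Uu\in\mathcal K_n\oplus\ell^2$.*

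*Proof.* We build $\mathcal U$ during the run. After $j$ calls it is an isometry from the finite-dimensional span of the vectors seen so far into $\mathcal K_j\oplus\ell^2$.

If the next query $v$ has a component orthogonal to this span, send its direction to a unit vector of $\ell^2$ orthogonal to the current range. Apply the requested operator $\phi(-\hat A)$ or $\phi(-\hat A)^*$ to $\mathcal Uv$. The result lies in $\mathcal K_{j+1}\oplus\ell^2$. Extend $\mathcal U$ by one new direction of $\mathcal H$, if needed, so that the result is in its range, and return the preimage. Treat the output like a query vector, and finally extend $\mathcal U$ to a unitary. All answers are correct for the resulting $A$. ∎

*Proof of Theorem 2.1.* (a) Take a pair from Lemma 2.3(b) whose product is at most $1.01\,\mathfrak C$. The column $M=(h,hg)(-A)$ has the row $G(-A)$ as a left inverse. By (2.2),
$$\frac{\|v\|}{(1+\sqrt2)\|G\|_\infty}\le\|Mv\|\le(1+\sqrt2)\,\|(h,hg)\|_\infty\|v\|.\tag{2.13}$$
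Since the semigroup is contractive, $\alpha\|Mv\|^2\le\|h(-A)v\|_\mu^2\le\alpha\gamma^2\|Mv\|^2$. The bound on the condition number follows from $1.01(1+\sqrt2)^2<6$. The step count is the standard CG estimate.

(b) Let $\varphi$ map the unit disc conformally onto $\Omega$. Take $\mathcal X=L^2(\mathbb T)$, $\mathcal X_+=H^2$ and $\mathcal X_-=H^2_-=L^2\ominus H^2$, with projections $P_\pm$. For $\phi\in H^\infty(\Omega)$, multiplication by $\phi\circ\varphi$ is upper triangular. Let $\pi_s(\phi)$ be this operator with its off-diagonal block multiplied by $s$.

The map $\pi_s$ is a unital homomorphism. It is a convex combination of $\pi_1$ and the unitarily equivalent $\pi_{-1}$, so $\|\pi_s(\phi)\|\le\|\phi\|_\infty$. Hence $S_t^{(s)}=\pi_s(e^{-tz})$ is a $C_0$-semigroup, and its generator satisfies $\|(z+A_s)^{-1}\|\le1/\operatorname{dist}(z,\Omega)$ for $z\notin\overline\Omega$. The Lumer–Phillips characterisation of dissipativity, applied to each supporting half-plane, gives $A_s\in\mathcal G(\Omega)$.

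The block $B_T$ is a Hankel operator with continuous nonconstant symbol, so it is compact and nonzero. The map $\mathcal Jv=\bar\zeta\,\bar v$ has the properties required in Lemma 2.4. It remains to identify the number (2.8).

Let $F=(1,g)/O$, transplanted to the disc. Multiplication by $F$ is an isometry, and $O$ is invertible in $H^\infty$. Therefore $\Gamma_1=FL^2$, $\Gamma_+=FH^2$ and $\Gamma_1\ominus\Gamma_+=FH_-^2$. By (2.10), the vectors $Fv$ with $v\in H^2_-$ are exactly the vectors $Ke+e$, and $e=P_-Fv$. Applying $\mathcal J$, we get
$$\frac1{1+k^2}=\inf_{v\in H^2_-,\ \|v\|=1}\|P_-Fv\|^2=\inf_{f\in H^2,\ \|f\|=1}\ \sum_{j=1}^2\|P_+\overline{F_j}f\|^2 .$$
The Toeplitz corona theorem [1, Chapter 8] states that $F_1G_1+F_2G_2=1$ has a solution in $H^\infty$ with $\|G\|_\infty\le R$ if and only if the last infimum is at least $R^{-2}$. Thus $1+k^2=\mathfrak C^2$.

Lemma 2.4 now gives the assertion about $\mathcal K_n$. Lemma 2.5 transfers it to black-box algorithms, since a component in $\ell^2$ can only increase the error. ∎

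*Proof of Theorem 2.2.* (a) Let $0\le\mu\le\bar\mu=4\alpha/\varepsilon^2$. By (2.4) and (2.7), $\|v-u_\mu\|_\mu^2\le2\alpha$ and $\|v\|_\mu^2\le\alpha\gamma^2+\bar\mu$. Hence $\|u_\mu\|_\mu\le4\sqrt\alpha\,\gamma/\varepsilon$. By Lemma 2.3(c), $\mathfrak C\le2\mathfrak C_\varepsilon$ in this range, and for $\mu=0$ no preconditioner is needed. So $O(\gamma\,\mathfrak C_\varepsilon\log\frac\gamma{\varepsilon\delta})$ steps produce $\tilde u_\mu$ with
$$\mathcal L_\mu(\tilde u_\mu)\le\min\mathcal L_\mu+\tfrac12\alpha\delta\le J(u^{\rm opt})+\tfrac12\alpha\delta.\tag{2.14}$$

Put $d(\mu)=\|S_T\tilde u_\mu-y^*\|^2-\varepsilon^2$. If $d(0)\le0$, return $\tilde u_0$. Otherwise observe that
$$\tfrac12\bar\mu\,d(\bar\mu)\le\mathcal L_{\bar\mu}(v)+\tfrac12\alpha\delta\le-\alpha+\tfrac12\alpha\delta<0 .$$
After $\lceil\log_2(4/\delta)\rceil$ bisections we obtain $\mu_-<\mu_+$ with $d_-:=d(\mu_-)>0\ge d_+:=d(\mu_+)$ and $(\mu_+-\mu_-)\varepsilon^2\le\alpha\delta$. Choose $t\in[0,1]$ with $td_-+(1-t)d_+=0$. By convexity, $u=t\tilde u_{\mu_-}+(1-t)\tilde u_{\mu_+}$ is feasible. By (2.14) and $|d_+|\le\varepsilon^2$,
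$$J(u)\le J(u^{\rm opt})+\tfrac12\alpha\delta+\tfrac12(\mu_+-\mu_-)(1-t)|d_+|\le J(u^{\rm opt})+\alpha\delta .$$

(b) Take $\mu=\alpha/(4\varepsilon^2)$. Then $L=\log\frac1{2\varepsilon}>0$ and $k\ge\frac12\mathfrak C_\varepsilon-1$. Let $(A',y')$ be the instance of Theorem 2.1(b), scaled so that $\|y'\|=\varepsilon/2$. Its minimiser has a residual of norm $\rho\le\varepsilon/2$.

Add one scalar mode with generator $-L/T$ and target $y''=2\sqrt{\varepsilon^2-\rho^2}$. On this mode $S_T=2\varepsilon$, and the residual of the minimiser has modulus $y''/2$. The total residual is exactly $\varepsilon$, so $u_\mu=u^{\rm opt}$. The vector $v=(0,y''/(2\varepsilon))$ satisfies (2.7).

Apply Lemma 2.5 to this direct sum. The component of the output $u$ in the space of $A'$ lies in the Krylov space $\mathcal K_n$ of $(A',y')$. Since $u$ is feasible, (2.4) and (2.6) give
$$\alpha\delta\ge J(u)-J(u^{\rm opt})\ge\tfrac12\|u-u_\mu\|_\mu^2\ge\frac{\alpha}{1152}\,e^{-2(n+3)/k}.$$
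Solving for $n$ finishes the proof. ∎

## 3. Size of the corona constant

Put $x_*=L/T$. Let $V$ be the bounded harmonic function in $\Omega$ with boundary values $(L-T\operatorname{Re}z)_+$, and set
$$U=2V+T\operatorname{Re}z-L .$$
Since $\Omega$ lies in a sector of opening less than $\pi$, the function $\operatorname{Re}z$ is the Poisson integral of its boundary values. So $U$ is the Poisson integral of $|T\operatorname{Re}z-L|$. Let $\Theta$ be the holomorphic function with $|\Theta|=e^V$ that is positive on $(0,\infty)$.

**Theorem 3.1.** *For $L\ge1$,*
$$\mathfrak C(L)\asymp\frac1I,\qquad I=\int_0^\infty e^{-U(x)}\,dx .$$
*In particular, $\mathfrak C$ is bounded as $L\to\infty$ if and only if $\omega$ is bounded.*

*Proof.* Write $x=\operatorname{Re}z$, $\omega_*=\omega(x_*)$ and $R=\operatorname{dist}(x_*,\partial\Omega)$. The number $R$ is nondecreasing in $L$. The set $\overline\Omega$ contains the triangle with vertices $0$, $x_*\pm i\omega_*$ and its translates to the right, so $R\ge c\,\omega_*$.

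The function $U-T|x-x_*|$ is the Green potential of $2T$ times arc length on the segment $\Omega\cap\{x=x_*\}$. Compare $\Omega$ with a supporting half-plane at an endpoint of this segment. For a pole $\zeta$ on the segment, this bounds the Green function by $\frac1{2\pi}\log(1+4\omega_*/|z-\zeta|)$. Hence
$$T|x-x_*|\le U\le T|x-x_*|+\Lambda,\qquad\Lambda:=CR.\tag{3.1}$$
Also $U\le Tx+L$, because $V\le L$. It follows that
$$\max(e^{-\Lambda},e^{-L})\le TI\le2.\tag{3.2}$$
The function $W=\Theta^2/g$ has modulus $e^U$ and is positive on $(0,\infty)$.

*Upper bound.* Define $\chi(z)=I^{-1}\int_0^zW^{-1}d\zeta$. By (3.1), $|W^{-1}|\le\min(|g|,1/|g|)$. Integration along $[0,z]$, with $|z|\le C(1+x)$, gives $|\chi|\le C/(I|g|)$. By Cauchy's theorem, $1-\chi(z)=I^{-1}\int_z^{z+\infty}W^{-1}d\zeta$, so $|1-\chi|\le C|g|/I$. Since $I\le2/T$, these estimates combine to
$$|\chi|\le\frac CI\min(1,|g|^{-1}),\qquad|1-\chi|\le\frac CI\min(1,|g|).$$
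Thus $G_1=O\chi$ and $G_2=O(1-\chi)/g$ are bounded and admissible in (2.5). On the boundary $|O|\le\sqrt2\max(1,|g|)$, so $\|G\|_\infty\le C/I$.

*Lower bound.* Take an admissible $G$ with $\|G\|_\infty\le2\mathfrak C$, and now put $\chi=G_1/O$. Then
$$|\chi|\le2\mathfrak C/|g|,\qquad|1-\chi|\le2\mathfrak C|g|.\tag{3.3}$$
Let $d$ be half the value of $R$ at $L=1$. Put $\tau=d/R\le\frac12$ and $z'=(1-\tau)z+\tau x_*$. For $z\in\Omega$, convexity shows that the disc of radius $d$ about $z'$ lies in $\Omega$. Cauchy's estimate and (3.3) give
$$|\chi'(z')|\le C\,\mathfrak C\,e^{-(1-\tau)T|x-x_*|}.$$
So the holomorphic function $\chi'(z')W(z)^{1-\tau}$ is bounded in $\Omega$, and its modulus is at most $C\mathfrak C$ at the boundary. The same bound therefore holds throughout $\Omega$. Integrate $\chi'$ from $\tau x_*$ to $\infty$, and use (3.3) at both ends. We obtain
$$1\le C\,\mathfrak C\Big(\int_0^\infty e^{-(1-\tau)U(x)}dx+e^{-(1-\tau)L}\Big).\tag{3.4}$$

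It remains to bound the bracket by $CI$. Note that $\tau\Lambda\le C$. Where $U\le4\Lambda$, the integrand is at most $Ce^{-U}$. Elsewhere it is at most $e^{-U/2}\le e^{-\Lambda}e^{-T|x-x_*|/4}$. Likewise, the last term in (3.4) is at most $Ce^{-L}$ if $L\le2\Lambda$, and at most $e^{-\Lambda}$ otherwise. Now (3.2) gives the required bound.

*The last assertion.* If $\omega$ is bounded, so is $\Lambda$, and (3.2) bounds $1/I$. If $\omega$ is unbounded, then $R\to\infty$. We claim that $U(x)\ge TR/\pi$ for all real $x>0$. For $|x-x_*|\ge R/2$ this follows from (3.1). Otherwise, average (3.1) over the circle of radius $R/2$ about $x$. Combining the claim with (3.1) gives $I\le Ce^{-TR/(2\pi)}\to0$. ∎

## 4. Rational approximation and sensitivity analysis

The lower bounds count any function of $A$ as one call. We now show that ordinary resolvent solves attain them up to logarithmic factors. The powers of $L$ in this section have not been optimised. For $L\le2$ one can take $h=1$.

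**Theorem 4.1.** *For $L\ge2$, Theorem 2.1(a) holds with the bound $(C\gamma\,\mathfrak C)^2$ and with $h(-A)$ a polynomial of degree at most $CL^9$ in the single resolvent $(L^5-A)^{-1}$.*

*Proof.* By (2.2) and Lemma 2.3(b), any $h\in\mathcal A$ with $|hO|\asymp1$ gives this bound on the condition number. Put
$$\tau=L^{-3},\qquad Z=L^5,\qquad Y(z)=\tau+(1-\tau)\frac z{1+z/Z}.$$
We have $z/(1+z/Z)=(z+|z|^2/Z)/|1+z/Z|^2$. Hence $Y$ maps $\overline\Omega$ into the compact convex set
$$D=\tau+(1-\tau)\big(\overline\Omega\cap\{|z|\le Z\}\big).$$
Since $1\in\Omega$, we have $\operatorname{dist}(D,\partial\Omega)\ge c\tau$. Let $h_0=1/(\Theta\circ Y)\in\mathcal A$.

The maximum principle gives
$$0\le V(z)\le\frac{CL^2}{|z|},\qquad|V(z)-V(p)|\le\sqrt{2LT|z-p|}\quad(p\in\partial\Omega).\tag{4.1}$$
For the first estimate, compare $V$ with $CL^2\operatorname{Re}(z+L)^{-1}$. For the second, the boundary values differ from $V(p)$ by at most $\sqrt{LT|z-p|}$. Compare with $\sqrt{2LT}\operatorname{Re}\sqrt{\bar{\mathbf n}(z-p)}$, where $\mathbf n$ is the inner unit normal of a supporting line at $p$.

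Let $p\in\partial\Omega$. If $|p|\le L^2$, then $|Y(p)-p|\le3/L$. If $|p|\ge L^2$, then $|Y(p)|\ge L^2/4$. In both cases (4.1) gives $|V(Y(p))-V(p)|\le C$. Therefore $|h_0O|\asymp1$ on $\partial\Omega$, and so in $\Omega$.

We now approximate $1/\Theta$ on $D$, using $e^{-L}\le|1/\Theta|\le1$ in $\Omega$. For a compact convex set, the Faber polynomials are bounded by $2$ on the set, and the derivative of the exterior conformal map is bounded by twice the capacity [12]. The level curve of index $1+\rho$, with $\rho=c\tau/Z=cL^{-8}$, thus lies in $\Omega$. The Faber sum $p_m$ of $1/\Theta$ then has error at most $2\rho^{-1}(1+\rho)^{-m}$ on $D$. This is below $\frac12e^{-L}$ for some $m\le CL^9$. So $h=p_m\circ Y$ satisfies $|hO|\asymp1$. Finally, $Y$ is affine in $1/(Z+z)$. ∎

The next result is a counterpart of the sensitivity analysis in [10], with the dependence on the multiplier made explicit.

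**Theorem 4.2.** *Let $\beta=0$, and fix $\mu$ with $L\ge2$. Let $\ell$ be the least constant such that*
$$\big(\alpha\|u_\mu-\tilde u_\mu\|^2+\mu\|S_Tu_\mu-\tilde S_T\tilde u_\mu\|^2\big)^{1/2}\le\ell\,\sqrt\mu\,\|y^*\|\,\big\|(1-A)^{-1}-(1-\tilde A)^{-1}\big\|$$
*for all $y^*$ and all $A,\tilde A\in\mathcal G(\Omega)$ acting in a common space, where tildes refer to $\tilde A$. Then*
$$\sqrt{(\mathfrak C^2-1)/2}\ \le\ \ell\ \le\ CL^{21}\,\mathfrak C .$$

*Proof.* By (2.9), the left-hand side equals $\sqrt\mu\,\|(\Pi-\tilde\Pi)(0,y^*)\|$, where $\Pi$ and $\tilde\Pi$ are the two graph projections. Let $\nu$ be the norm of the resolvent difference.

For the lower bound, take the members $A_0$ and $A_s$ of the family in the proof of Theorem 2.1(b). Then $\nu\le|s|$. The two coordinates in (2.12) have derivatives $ka_+$ and $ka_-$ at $s=0$. Hence $\ell\ge k/\sqrt2$.

For the upper bound, let $M=(h_0,h_0g)(-A)$ and define $\tilde M$ likewise. Their ranges are the two graphs. By (2.13) and $|h_0O|\asymp1$, both are bounded below by $c/\mathfrak C$. Therefore
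$$\|\Pi-\tilde\Pi\|=\max\big(\|(1-\tilde\Pi)\Pi\|,\|(1-\Pi)\tilde\Pi\|\big)\le C\,\mathfrak C\,\|M-\tilde M\| .$$
For $z\notin\overline\Omega$, the resolvent identity gives
$$\|(z+A)^{-1}-(z+\tilde A)^{-1}\|\le\Big(1+\frac{|1+z|}{\operatorname{dist}(z,\Omega)}\Big)^2\nu.\tag{4.2}$$

In particular $\|Y(-A)-Y(-\tilde A)\|\le4Z^2\nu$. Represent $1/\Theta$ by its Cauchy integral over a contour in $\Omega$ at distance $c\tau$ from $D$. The contour has length at most $CZ$. By (2.2), the resolvents of $Y(-A)$ and $Y(-\tilde A)$ on it are bounded by $C/\tau$. Thus the first component of $M-\tilde M$ has norm at most $CZ^3\tau^{-2}\nu=CL^{21}\nu$.

Next let $\mathcal N$ be the closed $cL^{-4}$-neighbourhood of $\Omega$, with $c$ small. On $\mathcal N$ we have $|Y'|\le2$. On $Y(\mathcal N)$ we have $|\nabla V|\le CL/\tau=CL^4$. So the bound $|h_0g|\le C\min(1,|g|)$ extends from $\Omega$ to $\mathcal N$. The Cauchy integral over $\partial\mathcal N$ and (4.2) bound the second component by
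$$C\nu L^8\int_{\partial\mathcal N}\min(1,|g|)(1+|z|)^2\,|dz|\le CL^{11}\nu .\qquad∎$$

## 5. Examples

Let $X$ be a random variable with density $1/(\pi\cosh t)$, so that $\mathbb E|X|=4\mathsf G/\pi$. In a horizontal strip of half-width $d$, harmonic measure at a point of the centre line gives the horizontal displacement the law of $2dX/\pi$.

### 5.1. Sectorial generators

Let $\Omega=\{|\arg z|<\theta\}$ with $0<\theta<\pi/2$. Every generator defined by a bounded coercive form belongs to such a class. Let $t_\theta$ be the median of the finite measure $e^{2\theta t/\pi}\,dt/\cosh t$ on $\mathbb R$, and put
$$c(\theta)=\frac2\pi\arctan\sinh t_\theta\in(0,1).$$
The exponent tends to $0$ as $\theta\to0$ and to $1$ as $\theta\to\pi/2$. For example, $c(\pi/4)\approx0.60$.

**Corollary 5.1.** *For the sector and $L\ge1$, we have $\mathfrak C(L)\asymp L^{-1/2}e^{c(\theta)L}$. For fixed $\gamma$ and $\delta<1/1152$, the task of Theorem 2.2 can be solved with $\varepsilon^{-c(\theta)+o(1)}$ forward, adjoint and resolvent solves. No black-box algorithm achieves a smaller exponent, even for $\beta=0$.*

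*Proof.* The logarithm maps $\Omega$ onto a strip. Therefore
$$U(x)=L\,\upsilon(x\cos\theta/x_*),\qquad\upsilon(s)=\mathbb E\big|se^{2\theta X/\pi}-1\big| .$$
The function $\upsilon$ has a positive second derivative on $(0,\infty)$ and grows linearly. Its derivative is $\mathbb E[e^{2\theta X/\pi}\operatorname{sgn}(se^{2\theta X/\pi}-1)]$, which vanishes at $s=e^{-2\theta t_\theta/\pi}$. The value of $\upsilon$ there is $\mathbb P(X<t_\theta)-\mathbb P(X>t_\theta)=c(\theta)$. Laplace's method gives $I\asymp L^{1/2}e^{-c(\theta)L}$. Now apply Theorems 3.1, 2.2 and 4.1. ∎

### 5.2. Convection–diffusion

Let $\Omega$ be the parabola $\mathcal P_b=\{x+iy:y^2<b^2x\}$, $b>0$. Consider $A=\operatorname{div}(\mathbf a\nabla)-\mathbf v\cdot\nabla$ with Dirichlet conditions on any open subset of $\mathbb R^d$. Suppose that the coefficients are real and bounded, $\mathbf a$ is symmetric and uniformly elliptic, $\operatorname{div}\mathbf v=0$, and $|\mathbf a^{-1/2}\mathbf v|\le b$. Then $A\in\mathcal G(\mathcal P_b)$, by the Cauchy–Schwarz inequality. The resulting upper bounds are thus independent of the dimension, the domain and the smoothness of the coefficients.

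**Corollary 5.2.** *For $\Omega=\mathcal P_b$ and $L\ge1$,*
$$\mathfrak C(L)\asymp L^{-1/4}\exp\Big(\frac{8\mathsf G}{\pi^2}\,b\sqrt{TL}\Big).$$
*In the sense of Corollary 5.1, the optimal number of solves over $\mathcal G(\mathcal P_b)$ is $\exp\big((8\mathsf G/\pi^2+o(1))\,b\sqrt{T\log(1/\varepsilon)}\big)$.*

*Proof.* The map $\xi\mapsto(\sqrt{x_*}+\xi)^2+b^2/4$ takes the strip $|\operatorname{Im}\xi|<b/2$ onto $\mathcal P_b$. On the boundary of the strip its real part is $(\sqrt{x_*}+\operatorname{Re}\xi)^2$. Put $\lambda=2\sqrt{TL}$ and $m_b(\xi)=\mathbb E|\xi+bX/\pi|$. For real $\xi$ in a bounded set,
$$U=\mathbb E\big|\lambda(\xi+bX/\pi)+T(\xi+bX/\pi)^2\big|=\lambda\,m_b(\xi)+O(1).$$
The function $m_b$ is even, with $m_b(0)=4\mathsf Gb/\pi^2$ and $m_b''(\xi)=2/(b\cosh(\pi\xi/b))$. By (3.1), the set $|x-x_*|\ge C\sqrt{x_*}$ contributes negligibly to $I$ when $C$ is large. On its complement, for large $L$, the variable $\xi$ is bounded and $dx\asymp\sqrt L\,d\xi$. Laplace's method gives $I\asymp L^{1/4}e^{-\lambda m_b(0)}$, and we conclude as before. ∎

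The hard instance in Theorem 2.1 is abstract. A constant coefficient system comes within a power of $L$ of it. Consider
$$y_t=y_{xx}-ay_x\quad(x\ne0),\qquad y_x(0-)=0,\qquad ay(0+)-y_x(0+)=a\,\vartheta\,y(0-).\tag{5.1}$$
These are the Danckwerts conditions for flow through pipes joined at $x=0$. For vector-valued $y$, the operator $\vartheta$ describes mixing at the junction.

**Proposition 5.3.** *Let $\beta=0$, let $L$ be large, and put $a=b/(1+L^{-1/2})$. There is a self-adjoint $\vartheta$ on $\ell^2$, of norm at most $L^{-1/2}$, such that the generator of (5.1) in $L^2(\mathbb R;\ell^2)$ belongs to $\mathcal G(\mathcal P_b)$. For this generator and some $y^*\ne0$, inequality (2.6) holds on every $\mathcal K_n$ with a number $k\ge cL^{-5/4}\mathfrak C(L)$.*

*Proof.* We apply Lemma 2.4 to the scalar equations with $\vartheta=sL^{-1/2}$ and $\mathcal X_\pm=L^2(\mathbb R_\pm)$. Their direct integral is the required system, since $L^2(\sigma)\cong\ell^2$.

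*Step 1: the hypotheses.* The form of $-A_s$ on $H^1(\mathbb R\setminus\{0\})$ is
$$\mathfrak a(u,v)=\int u'\bar v'+\frac a2\int(u'\bar v-u\bar v')+\frac a2(u_-\bar v_-+u_+\bar v_+)-a\vartheta\,u_-\bar v_+,$$
where $u_\pm=u(0\pm)$. Since $|u_-|^2+|u_+|^2\le2\|u\|\|u'\|$, we have $\operatorname{Re}\mathfrak a(u,u)\ge\|u'\|^2$ and $|\operatorname{Im}\mathfrak a(u,u)|\le b\|u\|\|u'\|$. Thus $A_s\in\mathcal G(\mathcal P_b)$.

The resolvent is triangular, with an off-diagonal block that is linear in $s$ and has rank at most one. So $B_T$ is compact. The map $\mathcal Ju(x)=\overline{u(-x)}$ satisfies $\mathfrak a(\mathcal Ju,\mathcal Jv)=\mathfrak a(v,u)$, which is the required symmetry. Take $v_-=v$ and $v_+=\mathcal Jv$ in (2.8). Duhamel's formula gives
$$k\ \ge\ \frac{aL^{-1/2}}{\|(v,g_-v)\|^2}\Big|\int_0^Tf(t)f(T-t)\,dt\Big|,\qquad f(t)=e^{Lt/T}(S_t^-v)(0).\tag{5.2}$$
We construct $v$ making the right-hand side large, which also shows $B_T\ne0$.

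*Step 2: the test vector.* For $|\operatorname{Im}\xi|\le a/2$ put $\eta=\sqrt{x_*}+\xi$ and
$$e_\xi(x)=e^{ax/2}\Big(\cos\eta x-\frac a{2\eta}\sin\eta x\Big),\qquad x<0 .$$
In the open strip this is an eigenfunction of the negative generator on $\mathbb R_-$, with eigenvalue $z=\eta^2+a^2/4$ and $e_\xi(0)=1$. At this eigenvalue,
$$g=e^{-\lambda\xi}E(\xi),\qquad E(\xi)=e^{-T(\xi^2+a^2/4)},\qquad|E(\xi)|\le e^{-T(\operatorname{Re}\xi)^2}.$$

Let $Q$ be holomorphic in the strip and positive on $\mathbb R$, with $\log|Q|$ the Poisson integral of $\frac\lambda2|\operatorname{Re}\xi|$. Then $\log Q=\frac\lambda2m_a$ on $\mathbb R$. Hence $Q(ir)$ is positive and even in $r$, and $\frac{d^2}{dr^2}\log Q(ir)=-\lambda/(a\cos(\pi r/a))$. In particular,
$$Q(ir)\le Q(0)e^{-\lambda r^2/(2a)}\ \ \big(|r|\le\tfrac a2\big),\qquad Q(ir)\ge Q(0)e^{-\lambda r^2/a}\ \ \big(|r|\le\tfrac a3\big).\tag{5.3}$$
Set $\varrho=Qe^{\lambda\xi/2}E$ and
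$$v=\int_{-a/2}^{a/2}\varrho(ir)\,e_{ir}\,dr .$$
The integral converges in $L^2$, because $\|e_{ir}\|\le C(a/2-|r|)^{-1/2}$.

For fixed $x$, move the contour to the two boundary half-lines with $\operatorname{Re}\xi\le0$. There $|\varrho|=|E|$. On these lines $e_\xi$ is a combination of $e^{\pm i\kappa x}$ and $e^{ax}e^{\mp i\kappa x}$, where $\kappa=\operatorname{Re}\eta$, with coefficients of modulus at most one. Plancherel's theorem gives $\|v\|\le C$. For $g_-v$, move the contour to the half-lines with $\operatorname{Re}\xi\ge0$, where $|g\varrho|=|E|^2$. This gives $\|g_-v\|\le C$.

*Step 3: the trace.* We have $f(t)=e^{-(T+t)a^2/4}f_0(t)$, where
$$f_0(t)=\int_{-a/2}^{a/2}Q(ir)\cos\Big(\lambda r\Big(\frac12-\frac tT\Big)\Big)e^{(T+t)r^2}dr .$$
By (5.3), $f_0(t)\ge cQ(0)\lambda^{-1/2}$ for $|t-T/2|\le T/(a\lambda)$. For all $t\in[0,T]$,
$$|f_0(t)-f_0(T-t)|\le C\int r^2Q(ir)\,dr\le CQ(0)\lambda^{-3/2}.$$
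Since $f_0$ is real, this implies $f_0(t)f_0(T-t)\ge-CQ(0)^2\lambda^{-3}$. The integral in (5.2) is therefore at least $Q(0)^2(c\lambda^{-2}-C\lambda^{-3})$.

Finally, $Q(0)^2=e^{\lambda m_a(0)}\asymp e^{\lambda m_b(0)}$. Hence $k\ge cL^{-3/2}e^{\lambda m_b(0)}\asymp L^{-5/4}\mathfrak C(L)$, by Corollary 5.2. ∎

## 6. Conclusion

For generators whose numerical range is confined by a region (2.1), one constant governs the worst-case complexity of optimal initial control. For a fixed multiplier and no tracking term, it also governs the sensitivity to the generator. Without self-adjointness, the solution formula of [10] is replaced by a preconditioner from the functional calculus, and this preconditioner is optimal among deterministic black-box methods.

Several questions remain. We have not treated randomised algorithms or rounding errors. The degree in Theorem 4.1 suffices for the complexity statements, but a practical implementation would need a more economical rational approximation. We do not know whether a scalar convection–diffusion equation with smooth coefficients attains the lower bound. Time-dependent generators, and distributed or boundary controls that do not commute with $A$, lie outside the present argument.
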